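\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\lsc}{lower semicontinuous}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wT}{\widehat{T}}

\begin{document}
\thispagestyle{empty}

\title{Which operators are monotone polars of subdifferentials?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, on a separable Banach space, every intersection of monotone polars
of subdifferentials is the monotone polar of the subdifferential of a single
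lower semicontinuous function. This leads to an intrinsic characterization of these
polars by a chain condition. The two evident necessary conditions, cyclic monotonicity
and equality with the bipolar, are sufficient only in dimension one, but for operators
with a continuous convex potential they become sufficient once a real variable is added.
The class is not stable under inversion, and the intersection theorem fails
in every nonseparable Hilbert space.
\end{abstract}


\maketitle

Let $X$ be a Banach space. The \textit{monotone polar} of an operator
$T\subset X\times X^*$ is
$$
T^0:=\{(x,x^*)\in X\times X^*:\la a^*-x^*,a-x\ra\ge 0\ \mbox{ for all }(a,a^*)\in T\}.
$$
Lassonde \cite{Las14} computed this set when $T$ is the subdifferential $\del f$ of a
\lsc\ function: $(x,x^*)$ lies in $(\del f)^0$ exactly when $f-x^*$ increases along
the rays issued from $x$. Thus $(\del f)^0$ records the solutions of the Minty variational
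inequalities of all the linear perturbations of $f$. This paper deals with the inverse
problem. Call an operator \textit{realizable} if it equals $(\del f)^0$ for some proper
\lsc\ $f$. Which operators are realizable?

If $f$ is required to be convex, then $(\del f)^0=\del f$ and the answer is
Rockafellar's theorem \cite{Roc70}: the maximal cyclically monotone operators.
For general $f$, the results known to us go from the function to its polar
(\cite{JL14,Las14}, \cite[Section 5]{SW14}), or concern a single Minty inequality
\cite{KL26}. (For sets, the analogous problem of prescribing the kernel of a starshaped
set was treated by Klee \cite{Kle65}.) Three properties of $T$ are to be compared:
\ps
(A) $T$ is an intersection of maximal cyclically monotone operators,
\ps
(B) $T$ is realizable,
\ps
(C) $T$ is cyclically monotone and $T=T^{00}$.
\ps\noindent
The implication (B)$\Rightarrow$(C) follows at once from Lassonde's formula.
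\ps
In Section \ref{inter}, we prove that realizable operators on a separable space are stable
under arbitrary intersections, so that (A)$\Rightarrow$(B). It also follows that only
convex functions are determined by their polar. In Section \ref{chains}, we answer the
question: a nonempty operator on a separable space is realizable if and only if it is
cyclically monotone and satisfies a condition on chains, which generalize
Rockafellar's in that each step may stop short of its target.
In Section \ref{bipolar}, we show that for operators with a continuous convex potential,
(C)$\Rightarrow$(B) can fail only if $T$ determines this potential on some ball.
This obstruction disappears when a variable is added.
Section \ref{examples} shows the limits of these results. A realizable operator in the
plane may have a nonrealizable inverse. Hence (A), (B) and (C) are distinct, and no
criterion symmetric in $x$ and $x^*$ can replace the chain condition.
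Also, separability cannot be omitted.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Intersections of monotone polars}\label{inter}

Throughout, $X\neq\{0\}$ is a real Banach space, $B_X$ is its closed unit ball and $d_S$ is
the distance to a set $S$. Operators are identified with their graphs.
Unless otherwise stated, functions $f:X\to\xR$ are proper and \lsc.
``Increasing'' is meant in the wide sense.
We write $\del_{cx}$ for the subdifferential of convex analysis and $\del$ for the Clarke
subdifferential. The choice of the latter is immaterial, because the following formula holds
for all the subdifferentials considered in \cite{Las14}.

\medbreak\noindent
{\bf Polar Formula \cite[Theorem 3.1]{Las14}}.
{\it For every function $f$, the polar $(\del f)^0$ is the set $P(f)$ of all
$(x,x^*)\in X\times X^*$ such that
\begin{equation}\label{ray}
f(z)\le f(y)+\la x^*,z-y\ra\quad\mbox{for all } y\in X,\ z\in[y,x].
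\end{equation}}

Taking $z=x$ gives $P(f)\subset\del_{cx}f$, and equality holds if $f$ is convex.
Since $S^{000}=S^0$ for every operator $S$, we also have $P(f)^{00}=P(f)$.
This proves (B)$\Rightarrow$(C). The empty operator is realizable, by $-\|\cdot\|$.
The rule $P(f(\cdot+x)-x^*)=P(f)-(x,x^*)$ allows us to move any given pair to $(0,0)$.

Let $T$ be nonempty. We say that $f$ is a \textit{potential} of $T$ if $T\subset P(f)$.
Potentials are finite on $\dom T$, and (\ref{ray}) shows that if $f$ and $h$ are potentials,
so are $\max(f,h)$, $\min(f,h)$ and $f+c$ for $c\in\R$. They exist if and only if $T$
is cyclically monotone, by the following classical result.

\medbreak\noindent
{\bf Rockafellar's Theorem \cite{Roc66,Roc70}}.
{\it Let $T$ be cyclically monotone and $(b_0,b_0^*)\in T$. Then
$$
R_T(y):=\sup\Big\{\sum_{i=0}^n\la b_i^*,b_{i+1}-b_i\ra :
n\ge0,\ (b_1,b_1^*),\dots,(b_n,b_n^*)\in T,\ b_{n+1}=y\Big\}
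$$
defines a proper \lsc\ convex function with $T\subset\del_{cx}R_T$.
The maximal cyclically monotone operators are the subdifferentials of the
proper \lsc\ convex functions.}
\medbreak

For $T$ nonempty and cyclically monotone, we put
$$
\wT:=\bigcap\,\{P(f): f \mbox{ is a potential of } T\},
\qquad\mbox{so that}\quad T\subset T^{00}\subset\wT.
$$
Our first goal is to realize $\wT$ by a single potential. The next lemma converts a failure of
(\ref{ray}) into a sharp local minimum, which can then be transplanted into other functions.
Its proof is the penalization commonly used for nonsmooth mean value inequalities.

\begin{lemma}\label{test}
Let $h$ be a function bounded below on bounded sets and let $(x,x^*)\notin P(h)$.
Then there exist $y\in\dom h$, $\eps>0$ and a convex Lipschitz function $\varphi$ such that
\begin{gather}
(h+\varphi)(z)\ge(h+\varphi)(y)+\eps\|z-y\|\quad\mbox{for all $z$ near $y$},\label{sharp}\\
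\varphi(x)+\la x^*,x-y\ra<\varphi(y).\label{cut}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $(x,x^*)=(0,0)$. There are $y_0\in\dom h$ and $y_1\in S:=[0,y_0]$ with
$h(y_1)>h(y_0)$. Choose $\eps>0$ with $m:=h(y_0)+3\eps\|y_0\|<h(y_1)$, and then $\delta>0$
such that $h>m$ on $y_1+2\delta B_X$. The set
$$
V:=\{z\in X:\|z\|\ge\|y_1\|,\ d_S(z)\le\delta\}
$$
is closed and bounded, and contains $y_0$. Choose $L>0$ with $\inf_Vh+L\delta>m$ and let
$\psi:=h+3\eps\|\cdot\|+Ld_S$. Ekeland's principle \cite{Eke74} gives $y\in V$ with
$\psi(y)\le\psi(y_0)=m$ that minimizes $\psi+\eps\|\cdot-y\|$ on $V$.

We check that $y$ is interior to $V$. By the choice of $L$, $d_S(y)<\delta$; take $s\in S$
with $\|y-s\|<\delta$. If we had $\|y\|=\|y_1\|$, then
$\|s-y_1\|=\big|\|s\|-\|y\|\big|<\delta$, hence $\|y-y_1\|<2\delta$ and $\psi(y)\ge h(y)>m$,
which is false. So $\|y\|>\|y_1\|$.

Therefore (\ref{sharp}) holds with $\varphi:=3\eps\|\cdot\|+Ld_S+2\eps\|\cdot-y\|$.
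Moreover $\varphi(0)=2\eps\|y\|<3\eps\|y\|\le\varphi(y)$, which is (\ref{cut}).
\end{proof}

Suppose that $T$ is cyclically monotone and contains $(0,0)$. Let $M_T$ be the set of its
potentials vanishing at $0$. They are nonnegative, and we equip $M_T$ with the distance
$$
\rho(f,h):=\sup_X\big|e^{-f}-e^{-h}\big|\qquad(e^{-\infty}:=0).
$$
The space $M_T$ is complete: upper semicontinuity of $e^{-f}$ is preserved by uniform limits,
and so is (\ref{ray}), which reads $e^{-f(z)}\ge e^{-\la x^*,z-y\ra}e^{-f(y)}$.

We now show that a generic potential has the smallest possible polar.
The use of Baire's theorem together with lattice truncations comes from the work of Borwein,
Moors and Wang \cite{BW00,BMW01} on locally Lipschitz functions with large Clarke
subdifferentials, from which Corollary \ref{cap} below can be derived for countable locally
equi-Lipschitz families. In our setting the functions may be discontinuous and their domains
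may have empty interior.

\begin{theorem}\label{generic}
Let $X$ be separable and let $T$ be cyclically monotone with $(0,0)\in T$.
Then $P(f)=\wT$ for all $f$ in a dense $G_\delta$ subset of $M_T$.
\end{theorem}

\begin{proof}
Let $h\in M_T$, and let $y\in\dom h$, $\eps>0$ and $\varphi$ convex Lipschitz satisfy
(\ref{sharp}). Denote by $U$ the set of all pairs $(x,x^*)$ satisfying (\ref{cut}).
We claim that $P(f)\cap U=\emptyset$ for all $f$ in a dense $G_\delta$ subset of $M_T$.
For $k\ge1$, let $O_k$ be the set of $f\in M_T$ such that, for some $r\in{]0,1/k[}$,
\begin{equation}\label{well}
(f+\varphi)(y)<\inf_{\|z-y\|=r}(f+\varphi)(z).
\end{equation}
Taking exponentials, and noting that $\varphi$ is bounded on spheres, we see that $O_k$ is open.

To see that $O_k$ is dense, let $f\in M_T$ and $0<\eta<1$. Put
$$
\begin{array}{lll}
c:=-\log\eta, & f_1:=\min(f,h+c) & \mbox{if } f(y)=+\infty,\\[2pt]
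c:=f(y)-h(y)-\eta,\quad & f_1:=\max\big(f-\eta,\min(f,h+c)\big)\quad & \mbox{if } f(y)<+\infty.
\end{array}
$$
In both cases $f_1$ is a potential of $T$ with
$$
f_1\ge\min(f,h+c),\qquad f_1(y)=h(y)+c<f(y).
$$
By (\ref{sharp}) and the lower semicontinuity of $f+\varphi$, the function $f_1$ satisfies
(\ref{well}) for all small $r$. So $f_2:=f_1-f_1(0)$ belongs to $O_k$.
In the first case $f_2=f_1$ and $e^{-f_2}=\max(e^{-f},\eta e^{-h})$.
In the second case $f-\eta\le f_1\le f$, hence $f-\eta\le f_2\le f+\eta$.
Either way, $\rho(f,f_2)\le\eta$.

Now let $f\in\bigcap_kO_k$ and suppose that $(x,x^*)\in P(f)\cap U$. Then $x\ne y$, so
(\ref{well}) holds for some $r<\|x-y\|$. Let $z\in[y,x]$ with $\|z-y\|=r$. By (\ref{cut}) and
convexity, $\varphi(z)<\varphi(y)-\la x^*,z-y\ra$. Adding (\ref{ray}), we get
$(f+\varphi)(z)<(f+\varphi)(y)$, contrary to (\ref{well}). The claim follows from Baire's theorem.

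By Lemma \ref{test}, the sets $U$ of the above kind cover the complement of $\wT$.
For each $n$, the set $X\times nB_{X^*}$ with the norm$\times$weak$^*$ topology is separable
and metrizable, and the traces of the sets $U$ on it are open. By the Lindel\"of property,
countably many sets $U$ cover the complement of $\wT$. Hence $P(f)\subset\wT$ on a dense
$G_\delta$ subset of $M_T$. The opposite inclusion holds by definition.
\end{proof}

\begin{corollary}\label{cap}
Let $X$ be separable. A nonempty cyclically monotone operator $T$ is realizable if and only if
$T=\wT$. The intersection of any nonempty family of realizable operators is realizable.
In particular, {\rm(A)} implies {\rm(B)}.
\end{corollary}

\begin{proof}
If $T=\wT$, translate and apply Theorem \ref{generic}. If $T=\bigcap_iP(f_i)$ is nonempty,
then each $f_i$ is a potential of $T$, so $T=\wT$.
\end{proof}

The bipolar of a monotone operator is the intersection of its maximal monotone extensions
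\cite{MS05}, and monotone operators on $\R$ are cyclically monotone. So (A), (B) and (C) are
equivalent for $X=\R$. Theorem \ref{generic} also settles the uniqueness side of the
inverse problem.

\begin{corollary}\label{unique}
Let $X$ be separable and let $f$ be a function on $X$. The following assertions are equivalent:\ps
{\rm(a)} every function $h$ with $(\del h)^0=(\del f)^0$ differs from $f$ by a constant,\ps
{\rm(b)} $f$ is convex.
\end{corollary}

\begin{proof}
If $f$ is convex and $P(h)=P(f)=\del f$, then
$\del h\subset(\del h)^{00}=(\del f)^0=\del_{cx}f$. By the theorem of Thibault and Zagrodny
\cite{TZ95}, an inclusion $\del h\subset\del_{cx}f$ with $f$ convex forces $h=f+c$.

Suppose that $f$ is not convex and let $T:=P(f)$. If $T$ is empty, it is realized by both
$-\|\cdot\|$ and $-2\|\cdot\|$. Otherwise, assume $(0,0)\in T$. Then $M_T$ contains
$f-f(0)$ and a convex function, so each dense subset of $M_T$ has at least two elements.
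By Theorem \ref{generic}, (a) fails.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterization by chains}\label{chains}

It remains to express $\wT$ in terms of $T$ alone. A \textit{chain} of $T$ from $z_0$ to $z_n$,
with $n\ge0$, is given by pairs $(a_i,a_i^*)\in T$ and numbers $t_i\in[0,1]$ such that
$$
z_i=z_{i-1}+t_i(a_i-z_{i-1}),\qquad i=1,\dots,n.
$$
Its \textit{cost} and its \textit{duration} are
$$
C:=\sum_{i=1}^n\la a_i^*,z_i-z_{i-1}\ra,\qquad \tau:=\sum_{i=1}^nt_i.
$$
Cyclic monotonicity means that closed chains with all $t_i=1$ have nonnegative cost.
For $y,z\in X$, let
$$
c_T(y,z):=\sup_{\delta>0}\ \inf\,\{\mbox{costs of chains from $y$ to a point of $z+\delta B_X$}\}
\in[-\infty,+\infty].
$$
This is an analogue of the Ma\~n\'e potential of weak KAM theory (see, e.g., \cite{FS05}).
Applying (\ref{ray}) at each step, we see that every potential $f$ of $T$ satisfies
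$f(z_n)\le f(z_0)+C$. By lower semicontinuity,
\begin{equation}\label{dominated}
f(z)\le f(y)+c_T(y,z)\quad\mbox{for all } y\in\dom f,\ z\in X.
\end{equation}
Since $T\subset\del_{cx}f$, we also have $f\ge f(b_0)+R_T$. Hence $D_T:=\dom R_T$ is the largest
of the domains of the potentials of $T$. It equals $X$ if, for instance, $T$ has bounded range.

\begin{proposition}\label{hull}
Let $X$ be a Banach space and let $T$ be nonempty and cyclically monotone.
Then $(x,x^*)\in\wT$ if and only if
\begin{equation}\label{chain}
c_T(y,z)\le\la x^*,z-y\ra\quad\mbox{for all } y\in D_T,\ z\in[y,x].
\end{equation}
\end{proposition}

\begin{proof}
If (\ref{chain}) holds, then (\ref{dominated}) gives (\ref{ray}) for every potential $f$,
because $\dom f\subset D_T$.

Conversely, let $(x,x^*)\in\wT$ and $y\in D_T$. We show that $f:=c_T(y,\cdot)$ is a potential
of $T$. It is \lsc\ by construction. It is proper, since $f(y)\le0$ and, by (\ref{dominated}),
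$f\ge R_T-R_T(y)$. Let $(a,a^*)\in T$, $w\in\dom f$ and $t\in[0,1]$. Take chains from $y$ to
points $w_k\to w$ whose costs tend to $f(w)$, and append to each the step from $w_k$ to
$w_k+t(a-w_k)$. In the limit,
$$
f(w+t(a-w))\le f(w)+t\la a^*,a-w\ra.
$$
So $T\subset P(f)$, and therefore $(x,x^*)\in P(f)$. As $f(y)\le 0$, (\ref{ray}) yields
(\ref{chain}).
\end{proof}

Together with Corollary \ref{cap}, this answers the question of the title.

\begin{theorem}\label{main}
Let $X$ be a separable Banach space and let $T\subset X\times X^*$ be nonempty.
The following assertions are equivalent:\ps
{\rm(a)} $T=(\del f)^0$ for some proper \lsc\ $f:X\to\xR$,\ps
{\rm(b)} $T$ is cyclically monotone and contains every pair $(x,x^*)$ satisfying
{\rm(\ref{chain})}.
\end{theorem}

\begin{proof}
Both assertions imply that $T$ is cyclically monotone. Each is then equivalent to $T=\wT$,
the first by Corollary \ref{cap} and the second by Proposition \ref{hull}.
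\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterization by the bipolar}\label{bipolar}

We now use chains to compute $\wT$ for a large class of operators. Continuous functions are
understood to be finite on all of $X$. We call a nonempty operator \textit{flexible} if, for
every open ball, it has two continuous convex potentials whose difference is not constant on
that ball.

\ps
\textit{Examples}. Suppose that $T$ has a continuous convex potential $g$ and that the closed
convex hull $K$ of $\dom T$ has empty interior. Then $T$ is flexible, because $g+d_K$ is another
potential and $d_K$ is constant on no ball. In infinite dimension, this covers all nonempty
cyclically monotone operators with bounded range and relatively compact domain.
\ps

For a flexible operator there is a dense set of points at which cheap, nearly closed chains
are short. The argument parallels the use of strict subsolutions outside the Aubry set
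in \cite{FS05}.

\begin{lemma}\label{short}
Let $T$ be flexible. Every open ball $V$ contains a point $y$ with the following property:
if a sequence of chains from $y$ has endpoints tending to $y$ and costs with nonpositive upper
limit, then the durations of these chains tend to $0$.
\end{lemma}

\begin{proof}
Let $g_1,g_2$ be continuous convex potentials with $g_1-g_2$ not constant on $V$.
Restricting them to a segment, we find $y\in V$ and $u\in X$ such that the two functions
$s\mapsto g_i(y+su)$ are differentiable at $0$ with different derivatives. Put
$$
h:=\tfrac12(g_1+g_2),\qquad h_0(z):=\sup_{(a,a^*)\in T}\big(h(a)+\la a^*,z-a\ra\big),
\qquad e:=h-h_0\ge0.
$$
Both $h$ and $h_0$ are finite convex potentials of $T$.

We claim that $e(y)>0$. Otherwise there are $(a_k,a_k^*)\in T$ such that the nonnegative numbers
$\eps_{ik}:=g_i(y)-g_i(a_k)-\la a_k^*,y-a_k\ra$ tend to $0$ for both $i=1,2$. We have
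$$
g_i(y+su)\ge g_i(y)+s\la a_k^*,u\ra-\eps_{ik}\quad\mbox{for all } s\in\R.
$$
So the sequence $\la a_k^*,u\ra$ is bounded, and any of its cluster values equals both
derivatives. This contradiction proves the claim.

Consider a chain from $y$ and put $C':=C-h(z_n)+h(y)$. Using the potential $h_0$ on the
first $j$ steps and the potential $h$ on the others, we get $C'\ge e(y)-e(z_j)$ for
$0\le j\le n$. In particular $C'\ge 0$. Moreover, by convexity and the definition of $h_0$,
$$
h(z_i)-h(z_{i-1})\le t_i\big(h(a_i)-h(z_{i-1})\big)\le\la a_i^*,z_i-z_{i-1}\ra-t_ie(z_{i-1}).
$$
Summing, we obtain $C'\ge\sum_it_ie(z_{i-1})\ge\tau\,(e(y)-C')$.
Along the given sequence $C'\to0$, hence $\tau\to0$.
\end{proof}

Each element of $T^0$ gives a lower bound on the cost of short chains, and this is enough to
identify $\wT$.

\begin{theorem}\label{flex}
Let $T$ be a flexible operator on a Banach space $X$. Then $\wT=T^{00}$.
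Consequently, if $X$ is separable, $T$ is realizable if and only if $T=T^{00}$.
\end{theorem}

\begin{proof}
Suppose that some pair, which we may take to be $(0,0)$, lies in $\wT\setminus T^{00}$.
There is $(v,v^*)\in T^0$ with $\gamma:=-\la v^*,v\ra>0$. Let $g$ be a continuous convex
potential with $g(0)=0$. As $(0,0)\in P(g)$, we have $g\ge0$.
For $(a,a^*)\in T$ and $b\in X$,
$$
\la a^*,a-b\ra\ge g(a)-g(b),\qquad \la a^*,a-v\ra\ge\la v^*,a\ra+\gamma.
$$
The first inequality with $b=0$, and the sum of the two with $b=-v$, give
\begin{equation}\label{bounds}
0\le g(a)\le\la a^*,a\ra,\qquad\la v^*,a\ra\le2\la a^*,a\ra+g(-v).
\end{equation}
Their sum with $b=3z-v$ gives, for every $z\in X$,
\begin{equation}\label{rate}
\la3a^*-v^*,a-z\ra\ge\la a^*,a\ra+\beta(z),
\end{equation}
where $\beta(z):=\gamma+\la v^*,z\ra-g(3z-v)$.
Since $\beta(v/3)=2\gamma/3$, there is an open ball $V$ around $v/3$ on which $\beta>0$ and
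$v^*<0$. Let $y\in V$ be given by Lemma \ref{short}.

By Proposition \ref{hull}, $c_T(y,(1-t)y)\le0$ for $0<t<1$. So for each such $t$ we can choose
a chain $z_0=y,\dots,z_n$ with
$$
C\le t^2,\qquad\|z_n-(1-t)y\|\le t^2.
$$
As $t\searrow0$, we have $z_n\to y$ and $\tau\to0$. Since $\la v^*,y\ra<0$, for small $t$
we also have
\begin{equation}\label{neg}
3C-\la v^*,z_n-y\ra\le t\la v^*,y\ra+(3+\|v^*\|)t^2<0.
\end{equation}

We contradict (\ref{neg}) by estimating $\beta$ along the chain. Assume $\tau\le1/6$ and put
$Q:=\sum_it_i\la a_i^*,a_i\ra\ge0$. Below, $o(1)$ denotes quantities that tend to $0$ with $t$,
uniformly in $j\in\{0,\dots,n\}$. For $i\le l$, we can write
$$
z_l=(1-s)z_i+\sum_{i<k\le l}\mu_ka_k,\qquad0\le\mu_k\le t_k,\quad s=\sum_{i<k\le l}\mu_k\le\tau.
$$
With $(i,l)=(0,j)$, this expresses $3z_j-v$ as the convex combination
$$
3z_j-v=\sum_k3\mu_ka_k+(1-3s)\,\frac{3(1-s)y-v}{1-3s}.
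$$
By (\ref{bounds}) and the continuity of $g$, it follows that
$$
g(3z_j-v)\le3Q+g(3y-v)+o(1).
$$
With $(i,l)=(j,n)$, we obtain from (\ref{bounds}) that
$$
\la v^*,z_j\ra\ge\frac{\la v^*,z_n\ra-\tau g(-v)-2Q}{1-s}\ge\la v^*,y\ra-3Q-o(1).
$$
Hence $\beta(z_j)\ge\beta(y)-6Q-o(1)\ge-6Q$ for all $j$ when $t$ is small.
Write (\ref{rate}) for $(a_i,a_i^*)$ and $z=z_{i-1}$, multiply by $t_i$ and sum. We get
$$
3C-\la v^*,z_n-y\ra\ge Q-6\tau Q\ge0,
$$
contrary to (\ref{neg}). Thus $\wT=T^{00}$. The last assertion follows from Corollary \ref{cap}.
\end{proof}

An operator $T$ with a continuous convex potential becomes flexible when it is placed in a
hyperplane, that is, when it is replaced by the operator
$$
T_+:=\{((a,0),(a^*,0)):(a,a^*)\in T\}\quad\mbox{on } X\times\R.
$$
Let $\pi(x,x^*):=\la x^*,x\ra$. We say that $T$ is \textit{representable} if $T=\{F=\pi\}$ for
some convex function $F\ge\pi$ on $X\times X^*$ that is \lsc\ for the norm$\times$weak$^*$
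topology. (In reflexive spaces this is the notion studied in \cite{MS05}.)

\begin{corollary}\label{stable}
Let $X$ be separable and let $T$ be a nonempty operator contained in the subdifferential of a
continuous convex function. The following assertions are equivalent, and they hold if
$T=T^{00}$:\ps
{\rm(a)} $T_+$ is realizable on $X\times\R$,\ps
{\rm(b)} $T$ is representable.
\end{corollary}

\begin{proof}
Since $T_+$ is flexible, (a) means that $T_+=(T_+)^{00}$. Put
$m(v,v^*):=\inf_{(a,a^*)\in T}\la a^*-v^*,a-v\ra$. Then
$$
(T_+)^0=\{((v,s),(v^*,s^*)):m(v,v^*)+ss^*\ge0\}.
$$
Testing against the elements with $(v,v^*)\in T$ and $ss^*=0$ shows that the real coordinates
vanish on $(T_+)^{00}$. It follows that $(T_+)^{00}=S_+$, where $S$ is the set of pairs $(x,x^*)$
such that
$$
\la x^*-v^*,x-v\ra\ge m(v,v^*)\quad\mbox{for all }(v,v^*)\in X\times X^*.
$$
In particular $T\subset S\subset T^{00}$. After cancelling $\la v^*,v\ra$, the condition defining
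$S$ reads $\sigma(x,x^*)\le\pi(x,x^*)$, where $\sigma$ is the supremum of the
norm$\times$weak$^*$ continuous affine functions lying below $\pi$ on $T$.

If $F$ represents $T$, then $F\le\sigma$, so $S=T$. Conversely, if $g$ is a convex potential of
$T$, then $\sigma(x,x^*)\ge g(x)+g^*(x^*)\ge\pi(x,x^*)$. So $S=T$ implies that $\sigma$
represents $T$.
\end{proof}

In finite dimension, smoothness or strict convexity of one potential gives a still simpler
answer, whether or not $T$ is flexible.

\begin{proposition}\label{smooth}
Let $g:\R^n\to\R$ be convex, with $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and either
differentiable or strictly convex. For $T\subset\del g$, each of {\rm(A)}, {\rm(B)}, {\rm(C)}
is equivalent to:\ps
{\rm(D)} $T$ is closed, and both $T$ and $T^{-1}$ have convex (possibly empty) values.
\end{proposition}

\begin{proof}
Every monotone polar satisfies (D), so it suffices to prove (D)$\Rightarrow$(A). These two
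properties are invariant under inversion. If $g$ is strictly convex, then $g^*$ is finite,
superlinear and differentiable. We may therefore assume that $g$ is differentiable.

Given $(x,x^*)\in\del g\setminus T$, we seek a convex potential $h$ with $x^*\notin\del h(x)$.
We may assume $x^*=0$ and $g(x)=\min g=0$. The set $D:=\dom T$ is closed, and
$D\cap\{g=0\}=T^{-1}(0)$ is a compact convex set not containing $x$. Take a nonconstant affine
function $\ell$ that is negative on this set and positive at $x$. On the closed set
$D\cap\{\ell\ge0\}$, the quotient $\ell/g$ is continuous and vanishes at infinity, so it is
bounded. Hence $\eps\ell\le g$ on $D$ for some $\eps>0$, and $h:=\max(g,\eps\ell)$ is a potential
of $T$. Near $x$ we have $h=\eps\ell$, so $0\notin\del h(x)$.
\end{proof}

With $g=\|\cdot\|^2/2$, we find that for every closed set $D\subset\R^n$ there is a function $f$
such that the Minty inequality of $f-x^*$ is solvable exactly when $x^*\in D$.

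%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two counterexamples}\label{examples}

Both examples rest on the following observation, which produces elements of $\wT$ that need not
belong to $T^{00}$.

\begin{lemma}\label{force}
Let $h$ be a function and $(k,x^*)\in X\times X^*$. Suppose that every ray issued from $k$ can be
written as $k+\R_+p$ in such a way that some $c^*\in X^*$ with $\la c^*-x^*,p\ra\ge0$ satisfies
one of the following:\ps
{\rm(i)} $(k,c^*)\in P(h)$,\ps
{\rm(ii)} $(k+p,c^*)\in P(h)$ and $k$ minimizes $h-c^*$.\ps\noindent
Then $(k,x^*)\in P(h)$.
\end{lemma}

\begin{proof}
In case (i), $h-c^*$ is increasing along the ray. The same is true in case (ii): by (\ref{ray}),
$h-c^*$ equals its minimum on $[k,k+p]$ and is increasing beyond $k+p$.
Adding $c^*-x^*$, we see that $h-x^*$ is increasing along the ray.
\end{proof}

In $\R^n$, properties (A) and (C) pass from $T$ to $T^{-1}$. Realizability, which lies between
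them, does not.

\begin{theorem}\label{inverse}
There is a realizable operator on $\R^2$ whose inverse is not realizable.
In every Banach space of dimension at least two, {\rm(B)} does not imply {\rm(A)}, and
{\rm(C)} does not imply {\rm(B)}.
\end{theorem}

\begin{proof}
Let $\Delta:=\{y\in\R^2:0\le y_1\le3y_2,\ y_1+y_2\le4\}$ and let $T:=P(f)$, where
$$
f(y):=\min\big(\max(y_1-y_2,0),\ 4-y_1-y_2\big)\ \mbox{ on }\Delta,\qquad
f:=+\infty\ \mbox{ off }\Delta.
$$
Put $c:=(0,4)$, $c':=(2,2)$, $w:=(0,2)$ and $J:=[(-4,0),(0,-4)]$. We claim that
\begin{equation}\label{four}
(c,0)\in T,\qquad(c',0)\in T,\qquad\{0\}\times J\subset T,\qquad(w,0)\notin T.
\end{equation}
The first two relations hold because $f$ is the minimum of two convex functions, both minimal at
$c$ and at $c'$. For the third, let $b\in J$ and $y\in\Delta$. We must check that
$s\mapsto f(sy)-s\la b,y\ra$ is increasing on $[0,1]$. Note that
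$-\la b,y\ra\ge4\min(y_1,y_2)\ge0$. If $y_1\le y_2$, then $f(sy)=0$. If $y_1>y_2$, the slopes of
$s\mapsto f(sy)$ are at least $-(y_1+y_2)\ge-4y_2$. This proves the third relation.
Finally, $f(3,1)=0$, whereas $f=1/2$ at the point $(9/4,5/4)$ of the segment $[(3,1),w]$.
So (\ref{four}) holds.

Let $h$ be any potential of $T^{-1}$. By (\ref{four}), $(-4,0)$ minimizes $h$ and
$c\in\del_{cx}h(0)$. Since $c$ is orthogonal to $(-4,0)$, the origin minimizes $h$ as well.
Apply Lemma \ref{force} with $k=0$ and $x^*=w$. If $p_2>0$, use (i) with $c^*=c$.
If $p_1>0$, use (i) with $c^*=c'$. Otherwise, rescale $p$ so that $p\in J$ and use (ii) with
$c^*=0$. We obtain $(0,w)\in P(h)\setminus T^{-1}$. Hence $T^{-1}$ is not realizable.

Now $T^{-1}$ satisfies (C) because $T$ does. And $T$ does not satisfy (A), since otherwise
$T^{-1}$ would too, and would be realizable by Corollary \ref{cap}.

If $X=\R^2\times Y$, associate with each nonempty monotone operator $S$ on $\R^2$ the operator
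$S^\sharp:=\{((a,0),(a^*,y^*)):(a,a^*)\in S,\ y^*\in Y^*\}$. The potentials of $S^\sharp$ are
exactly the extensions $h^\sharp$ by $+\infty$ of the potentials $h$ of $S$. Moreover
$P(h^\sharp)=P(h)^\sharp$ and $(S^\sharp)^0=(S^0)^\sharp$. So each of (A), (B), (C) holds for
$S^\sharp$ if and only if it holds for $S$.
\end{proof}

The operator $T^{-1}$ above has the Lipschitz convex potential $f^*$. Thus flexibility cannot be
weakened in Theorem \ref{flex} to the existence of a continuous convex potential. By Corollary
\ref{stable}, $T^{-1}$ becomes realizable when $\R^2$ is viewed as a plane in $\R^3$.

Our last result shows that Corollary \ref{cap} and Theorem \ref{main} do not extend to all
Banach spaces.

\begin{theorem}\label{nonsep}
On every nonseparable Hilbert space $X$ there is a family of Lipschitz convex functions such that
the intersection of their subdifferentials is not realizable.
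\end{theorem}

\begin{proof}
Identify $X^*$ with $X$ and take an orthonormal family $\{e_\alpha,e'_\alpha:\alpha<\omega_1\}$.
Put
$$
k_\alpha:=e_\alpha+e'_\alpha,\qquad\ell_\alpha(z):=\la e_\alpha,z\ra,\qquad
m_\alpha(z):=\la e'_\alpha,z\ra+\tfrac15\|z-k_\alpha\|.
$$
List these functions in the order $\ell_0,m_0,\ell_1,m_1,\dots$ For $\gamma<\omega_1$, add $1/50$
to $m_\gamma$ and to all the later functions, and let $g_\gamma$ be the supremum of the whole
list thus modified. Each $g_\gamma$ is convex and Lipschitz. Let
$T:=\bigcap_\gamma\del g_\gamma$.

For $\alpha<\beta<\omega_1$, put $z_{\alpha\beta}:=e'_\alpha+\frac43e_\beta$ and
$$
J_\alpha:=\big\{k_\alpha+p:\|p\|=\tfrac1{10},\ \la e_\alpha-e'_\alpha,p\ra\ge\tfrac1{25}\big\}
\neq\emptyset.
$$
We have
$$
\begin{array}{ll}
m_\alpha=\ell_\alpha=1 & \mbox{at } k_\alpha,\\[2pt]
\ell_\alpha\ge\max\big(m_\alpha+\frac1{50},\frac9{10}\big)\quad & \mbox{on } J_\alpha,\\[2pt]
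\ell_\beta=m_\alpha=\frac43 & \mbox{at } z_{\alpha\beta}.
\end{array}
$$
All these points have norm at most $5/3$. So at each of them the functions of the list other than
the two named are at most $\frac1{10}+\frac23<\frac9{10}-\frac1{50}$. Therefore, whatever
$\gamma$, the supremum defining $g_\gamma$ is attained by the term $m_\alpha$ at $k_\alpha$, by
the term $\ell_\alpha$ on $J_\alpha$, and by the term $\ell_\beta$ at $z_{\alpha\beta}$.
Moreover $g_\alpha=m_\alpha+\frac1{50}$ near $k_\alpha$. It follows that
\begin{equation}\label{pieces}
T(k_\alpha)=e'_\alpha+\tfrac15B_X,\qquad J_\alpha\times\{e_\alpha\}\subset T,\qquad
(z_{\alpha\beta},e_\beta)\in T.
\end{equation}
In particular, $(k_\alpha,k_\alpha/2)\notin T$ for every $\alpha$.

Let $h$ be any potential of $T$. By (\ref{pieces}), the numbers
$$
u_\alpha:=\min(h-\ell_\alpha),\qquad u'_\alpha:=h(k_\alpha)-1\ge u_\alpha
$$
are finite, $h\ge u'_\alpha+m_\alpha$, and $h(z_{\alpha\beta})=u_\beta+\frac43$.
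Hence $u'_\alpha\le u_\beta$ whenever $\alpha<\beta$. The uncountably many intervals
$]u_\alpha,u'_\alpha[$ are thus pairwise disjoint, so one of them is empty.
For that $\alpha$, the point $k_\alpha$ minimizes $h-\ell_\alpha$.

Apply Lemma \ref{force} with $k=k_\alpha$, $x^*=k_\alpha/2$ and $\|p\|=1/10$.
If $k_\alpha+p\in J_\alpha$, use (ii) with $c^*=e_\alpha$, for which
$\la c^*-x^*,p\ra=\frac12\la e_\alpha-e'_\alpha,p\ra>0$.
Otherwise, use (i) with $c^*=e'_\alpha+2p$, for which
$\la c^*-x^*,p\ra=\frac1{50}-\frac12\la e_\alpha-e'_\alpha,p\ra>0$.
We obtain $(k_\alpha,k_\alpha/2)\in P(h)\setminus T$. Hence $T$ is not realizable.
\end{proof}

\end{document}
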